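# Depth Cannot Repair a Recurrent Distance Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

GRED (Ding et al., 2024) groups the nodes around a target by distance and reads the resulting hop sequence with a diagonal linear RNN. Suitable eigenvalues, which may be taken real, make this RNN injective. We ask which eigenvalues a *deep* model needs, since what one node loses in one layer might be recovered by other nodes or later layers. We show that in the worst case nothing is recovered: every binary word is the hop sequence of a graph in which no number of layers exposes the positions of the letters. Consequently, a set of eigenvalues attains the power of the shortest-path Weisfeiler–Leman test if and only if no nonzero polynomial with coefficients in $\{-1,0,1\}$ vanishes on it. The same polynomials determine the required numerical precision, up to a shift of three hops. With $K$ hops, real eigenvalues need $\Theta(\sqrt K)$ bits of accuracy at unlimited depth and width, even with input-dependent gates. Complex eigenvalues need $O(1)$.

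## 1 Introduction

Message passing networks move information one edge per layer, and their ability to distinguish graphs is bounded by the Weisfeiler–Leman test, 1-WL (Xu et al., 2019). Multi-hop networks relax both limits by showing each node the multisets of features at distances $0,1,\dots,K$. The price is that each node must compress a sequence of $K+1$ multisets.

GRED does this with a linear recurrent unit (Orvieto et al., 2023), whose channels weight hop $k$ by $\lambda^k$. Ding et al. (2024) prove that some eigenvalues $\lambda$ make the compression injective. Their proof works with real eigenvalues, while their model uses complex ones. This raises a question: **which eigenvalues does the whole network need in order to distinguish graphs?**

It is not enough to find two sequences that the RNN confuses. They might not be hop sequences of any graph. If they are, another node might see the difference. Moreover, each layer recolors the graph, after which the contents of a hop may reveal its index. Such repairs do happen. The single eigenvalue $1/3$ forgets exponentially fast, yet with enough layers it distinguishes all labeled paths and trees at constant precision (Section 3).

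In this paper we construct graphs on which every such repair fails, and use them to answer the question for every set of eigenvalues. Our contributions are:

- We realize an arbitrary word as the hop sequence of a polynomial-size graph whose nodes fall into four classes that no layer can split.
- We characterize the spectra that make GRED maximally expressive, and determine the numerical error that each spectrum tolerates.
- We prove that eigenvalues within angle $\theta$ of the real axis require $\Theta(\min\{\sqrt K,1/\theta\})$ bits, whatever the depth, width and MLPs. The lower bound also covers selective recurrences of the kind used in Mamba.

## 2 Related Work

**Multi-hop networks.** Abboud et al. (2022), Feng et al. (2022) and Zhang et al. (2023) study color refinement by shortest distances. They match it with networks that combine hops injectively, which is a sufficient condition. We prove a converse. Aamand et al. (2022) simulate 1-WL with short messages, a setting in which there is no hop sequence to compress.

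**Real and complex state space models.** Mamba (Gu & Dao, 2023) uses real gates, and its authors suggest that these suffice for discrete data. Orvieto et al. (2024) relate complex eigenvalues to the conditioning of input reconstruction. The closest separation is due to Ran-Milo et al. (2024): a real diagonal system needs exponential dimension or weights to approximate typical linear maps. It concerns one linear time-invariant system. State-tracking lower bounds (Grazzi et al., 2025; Shakerinava et al., 2026) fix the network and let the input length grow. Our bounds allow arbitrary nonlinearities and arbitrarily many layers, all chosen after the two input graphs.

**Polynomials and distance sequences.** Borwein & Erdélyi (1997) and Borwein, Erdélyi & Kós (1999) determined how small a $\{-1,0,1\}$-polynomial can be on an arc and on $[0,1]$. The rates $1/\theta$ and $\sqrt K$ come from their work. De et al. (2017) and Nazarov & Peres (2017) used such estimates to separate words by linear statistics, and our positive result follows that idea. Watkins & Shearer (1987) showed that hop sizes in vertex-transitive graphs need not be unimodal. Encoding set disjointness in distances is familiar from diameter lower bounds (Roditty & Vassilevska Williams, 2013). What is new here is the simultaneous control of all hops of all nodes, which turns a collision of words into a collision of graphs at every depth.

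## 3 Architecture

**Preliminaries.** Graphs are finite and undirected, and may carry discrete node labels. All our counterexamples are connected and unlabeled. Let $\mathcal N_k(v)=\{u: d(u,v)=k\}$. The *$K$-hop test* starts from the labels and repeatedly recolors each node $v$ by the sequence of color multisets of $\mathcal N_0(v),\dots,\mathcal N_K(v)$. It *distinguishes* two graphs if their color histograms differ in some round. The letters $c,C$ denote positive constants that may change between statements.

**GRED layer.** Let $M_{v,k}$ be the multiset of states $h_u$ with $u\in\mathcal N_k(v)$. A layer computes

$$
s_{v,j}=\sum_{k=0}^K\lambda_j^k\,b_j(M_{v,k}),\qquad h_v'=\psi(h_v,s_v). \tag{1}
$$

In GRED, $b(M)=W_{\rm in}\,\mathrm{MLP}_2\big(\sum_{h\in M}\mathrm{MLP}_1(h)\big)$, and $\psi$ contains the output MLP and the skip connections. We allow arbitrary functions $b_j$ and $\psi$, and fix the scale by requiring $|b_j|\le1$. In exact arithmetic on finitely many graphs this loses nothing, because $\psi$ can undo a rescaling.

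A *spectrum* is a nonempty subset $\Lambda$ of the closed unit disk. A *$\Lambda$-network* is a finite stack of layers (1) with all $\lambda_j\in\Lambda$. The layers share $K$, and may differ in everything else. No such network distinguishes more graphs than the $K$-hop test.

**Selective layer.** A *selective* channel with window $\omega$ computes

$$
s=\sum_{k=0}^K\Big(\prod_{l<k}a(W_l)\Big)b(W_k),\qquad W_k=(M_{v,k},\dots,M_{v,k+\omega-1}). \tag{2}
$$

Hops beyond $K$ are replaced by a blank, the gate $a$ is any function into $\Lambda$, and $|b|\le 1$. This covers a diagonal selective scan preceded by a causal convolution of width $\omega$. Constant gates and $\omega=1$ give (1).

**Precision.** In an *$\varepsilon$-run*, each $s_{v,j}$ may be moved by up to $\varepsilon$ before $\psi$ is applied. A network *separates two graphs with tolerance $\varepsilon$* if the multisets of final states differ for every pair of $\varepsilon$-runs.

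Let $\tau_K(\Lambda)$ be the supremum of those $\varepsilon\ge0$ for which every pair distinguished by the $K$-hop test is separated with tolerance $\varepsilon$ by some $\Lambda$-network. Put $\tau_K(\Lambda)=0$ if there is no such $\varepsilon$. Then $\log_2(1/\tau_K)$ is the accuracy required, in bits after the binary point. We call $\Lambda$ *complete* if $\varepsilon=0$ qualifies for every $K$.

For example, take $\lambda=1/3$, and let $b$ be $1$ on a chosen multiset and $-1$ elsewhere. Hops $k\ge2$ contribute less than $1/6$ in modulus. Hence $b(M_{v,1})$ can be read from $h_v$ and $s_v$ with tolerance $1/6$. One channel per multiset therefore simulates 1-WL, which identifies all labeled trees.

## 4 Expressiveness Analysis

Our analysis rests on a construction. When nodes are divided into types, the *composition* of a hop is the number of its nodes of each type.

**Theorem 4.1 (Every word is a hop sequence).** *Let $L,F\ge1$ be integers and $m=5(2L+3)F$. Call $w\in\mathbb Z^L$ admissible if all its partial sums lie in $[0,F]$. There is a set of $(2L+3)(3m+1)$ nodes of four types, called rails, hubs, probes and screens, with more than half of the last two types. For each admissible $w$ there is a graph $G_w$ on this set, of diameter at most $L+4$, in which the composition of $\mathcal N_k(v)$ depends on $v$ only through its type. Moreover:*

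1. *If $v$ is a rail or a hub, or if $k\le2$, the composition does not depend on $w$.*
2. *If $v$ is a probe and $1\le t\le L$, then $\mathcal N_{t+2}(v)$ has $2m$ rails, $2$ hubs, $2m$ probes and $2m-2w_t$ screens. The same holds with probes and screens exchanged.*
3. *If $k>L+2$, the composition depends on $w$ only through $\sum_t w_t$.*

Appendix A gives the proof. The point of item 2 is that the hop shows the letter $w_t$ and carries no trace of its position $t$. If $w_t\ne w'_t$, then $G_w$ and $G_{w'}$ have different numbers of pairs at distance $t+2$. For $K\ge L+2$, one round of the $K$-hop test therefore distinguishes all these graphs.

For two graphs on the same typed node set, call an assignment of states *uniform* if all nodes of one type, in both graphs, have the same state.

**Lemma 4.2.** *Suppose that for every uniform assignment, every allowed channel and every type, the channel's values at the nodes of that type in both graphs lie in a closed disk of radius $\varepsilon$. Then no network built from these channels separates the two unlabeled graphs with tolerance $\varepsilon$.*

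*Proof.* The initial states are uniform. Moving each value to the center of its disk keeps them uniform after every layer. ∎

Let $\mathcal P_K$ be the set of nonzero polynomials of degree at most $K$ with coefficients in $\{-1,0,1\}$, and define

$$
\mu_K(\Lambda)=\min_{p\in\mathcal P_K}\ \sup_{\lambda\in\Lambda}|p(\lambda)|.
$$

This quantity involves neither graphs nor depth.

**Theorem 4.3 (Tolerance of a spectrum).** *For every spectrum $\Lambda$ and every $K\ge3$,*

$$
\mu_K(\Lambda)\ \le\ \tau_K(\Lambda)\ \le\ \mu_{K-3}(\Lambda).
$$

*More precisely:*

(a) *If $\varepsilon<\mu_K(\Lambda)$, then on any finite set of graphs some $\Lambda$-network simulates the $K$-hop test in every $\varepsilon$-run, using one layer per round.*

(b) *There are two graphs with $O(K^3)$ nodes, distinguished in one round, that no $\Lambda$-network separates with tolerance $\mu_{K-3}(\Lambda)$.*

*Proof.* (a) Suppose the states encode the current colors. For each pair of distinct hop sequences that occur, choose a multiset $A$ whose sets of positions in the two sequences differ. Let $b$ be $1$ on $A$ and $-1$ elsewhere. The two channel values differ by $2p(\lambda)$ for some $p\in\mathcal P_K$, and we choose $\lambda\in\Lambda$ with $|p(\lambda)|>\varepsilon$. With one channel per pair, the perturbed vector $s_v$ determines the hop sequence, so $\psi$ can output the new color.

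(b) Take $L=F=K-2$ and a minimizer $p\in\mathcal P_{K-3}$. Write $p(x)=\sum_t(w_t-w_t')x^{t-1}$ with $w,w'\in\{0,1\}^L$, and give $G_w,G_{w'}$ uniform states. Rails have equal channel values in the two graphs, and so do hubs. At a probe of $G_w$, the multiset in hop $t+2$ is $A_{w_t}$, for two multisets $A_0,A_1$ that depend on neither $t$ nor $w$. The values in the two graphs thus differ by

$$
\lambda^3p(\lambda)\big(b(A_1)-b(A_0)\big),
$$

which has modulus at most $2\mu_{K-3}(\Lambda)$. The same holds for screens. Apply Lemma 4.2. ∎

Part (a) needs only ReLU MLPs: with one-hot colors, $b$ is prescribed on finitely many count vectors, and $\psi$ is constant on finitely many disjoint compact sets. Part (b) still holds if we insert message passing layers, or global attention without positional encoding, since these preserve uniformity.

**Corollary 4.4 (Complete spectra).** *A spectrum is complete if and only if no nonzero polynomial with coefficients in $\{-1,0,1\}$ vanishes on all of it.*

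*Proof.* The condition says that $\mu_K(\Lambda)>0$ for all $K$. Apply (a) if it holds and (b) if it fails. ∎

Setting $K$ to the diameter does not help an incomplete spectrum. Replacing $p$ by $(1-x^{1+\deg p})p$ gives words with equal sums, and by item 3 the same pair then works for all $K\ge L+2$.

By the rational root theorem, any single rational eigenvalue other than $0,\pm1$ is complete. The eigenvalue $(\sqrt5-1)/2$ fails already at $K=5$. Every finite set of roots of unity fails for some $K$. Only countably many eigenvalues fail exactly, but whole regions fail approximately. For $0\le\theta\le\pi/2$ let

$$
S_\theta=\{\pm re^{i\varphi}:0\le r\le1,\ |\varphi|\le\theta\},
$$

so that $S_0=[-1,1]$ and $S_{\pi/2}$ is the disk.

**Theorem 4.5 (The price of small phases).** *Let $K\ge 3$ and $T=\min\{\sqrt K,1/\theta\}$, and fix a window $\omega$. With constants depending only on $\omega$:*

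(a) *$\tau_K(S_\theta)\ge e^{-CT}$.*

(b) *If $T\ge8(\omega+1)$, there are two graphs with $O(T^4)$ nodes and diameter at most $K$, distinguished in one round, that no selective network with gates in $S_\theta$ separates with tolerance $Ce^{-cT}$.*

*In particular $\tau_K([-1,1])=e^{-\Theta(\sqrt K)}$, whereas $\tau_K=1$ for the disk.*

Appendix B gives the proof. It also shows that the failure is not confined to one pair. There are $2^{\Omega(K)}$ graphs that one complex layer separates pairwise, but of which real selective networks can pairwise separate only $\exp(O(\log^3K))$ at tolerance $1/\mathrm{poly}(K)$.

## 5 Comparing Design Choices

We now apply the construction to other parts of the design. The three propositions are proved in Appendix C.

**Exact arithmetic.** The gap between real and complex eigenvalues does not depend on adversarial errors. Call a network *$B$-bounded*, for $B\ge1$, if its input feature has norm at most $1$ and each of $\mathrm{MLP}_1$, $W_{\rm in}\mathrm{MLP}_2$ and $\psi$ is $B$-Lipschitz with norm at most $B$ at the origin. We use maximum norms and drop the condition $|b_j|\le1$.

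**Proposition 5.1.** *For large $K$ there are two graphs with $O(K^2)$ nodes such that the following holds in exact arithmetic. One $1$-bounded complex layer makes their mean-pooled outputs differ by at least $1$. Any $B$-bounded network with real eigenvalues that does so has depth $\Omega(\sqrt K/\log(BK))$.*

**Number of eigenvalues.** GRED's parameter count is independent of $K$. At limited precision, this cannot hold uniformly over all graphs, but the state dimension can be small on any given dataset.

**Proposition 5.2.** *Let $K\ge3$. If $|\Lambda|=r$, then $\tau_K(\Lambda)\le6K\,2^{-(K-3)/(2r)}$, and some $\Lambda$ of size $r$ has $\tau_K(\Lambda)\ge\frac12 3^{-K/r}$. For a fixed dataset with $n$ nodes in total, $O(\log n\log K)$ channels with independent uniform eigenvalues on the unit circle suffice to simulate the $K$-hop test with tolerance $1/4$, with probability at least $1-1/n$.*

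**Attention over hops.** Ding et al. attribute the weakness of their attention variant to its blindness to hop order. Depth does not restore that order. Take $L=2$ and $F=1$. Under uniform states, corresponding hop sequences in the 742-node graphs $G_{(1,0)}$ and $G_{(0,1)}$ are either equal or differ by exchanging hops 3 and 4. For $K\ge4$, Lemma 4.2 shows that no stack of encoders invariant under this exchange separates them.

**Removing the second MLP.** Call a network *additive* if its channels use $b(M)=b_0+\sum_{h\in M}\beta(h)$, normalized by $|\beta|\le1$. This is GRED with affine $\mathrm{MLP}_2$. Here the counterexamples can be sparse.

**Proposition 5.3.** *Let $p\ne0$ be an integer polynomial of degree at most $D$, where $D\ge1$, with coefficients of modulus at most $H\in\mathbb N$. Let $K\ge2D+3$. There are two graphs with $O(H^3D)$ nodes and maximum degree $O(H^3)$, distinguished in one round, that no additive $\Lambda$-network separates with tolerance $2H\sup_\Lambda|p|$.*

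Without the second MLP, then, every finite set of algebraic eigenvalues is incomplete, including $\{1/2\}$. Taking $p(x)=p_0(x^2)$ with $p_0$ from Lemma B.2 shows that additive real networks need $\Omega(\sqrt n)$ bits on $n$-node graphs of bounded degree.

## 6 Conclusion

Up to three hops, the worst-case power of a deep GRED model on graphs equals the power of one bank of its filters on binary words. This identifies the complete spectra, and it gives complex eigenvalues an advantage in precision that depth, width and diagonal selectivity cannot remove.

The lower bounds use the absence of positional encoding: giving $b$ the hop index, or varying $K$ between layers, circumvents them. They are sharp in $K$. In terms of the number of nodes, we have only located the cost of real eigenvalues in the full model between $\Omega(n^{1/4})$ and $O(n^{1/2})$ bits. The corresponding question for the full model on bounded-degree graphs also remains open.

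## A Proof of Theorem 4.1

We first encode an arbitrary array in a graph. Let $N=2R+1\ge3$, and let $\delta(i,j)$ be the cyclic distance on $\mathbb Z_N$. Let $f:\mathbb Z_N^2\to\{0,\dots,F\}$ have at most $\rho$ distinct rows. Write $f(i,j)=g(\pi(i),j)$, with $\pi:\mathbb Z_N\to\mathbb Z_\rho$ and $g:\mathbb Z_\rho\times\mathbb Z_N\to\{0,\dots,F\}$.

**Sets with prescribed differences.** Let $\Gamma=\mathbb Z_\rho\times\mathbb Z_5\times\mathbb Z_F$ and $m=|\Gamma|=5\rho F$. With $r$ ranging over $\mathbb Z_\rho$ and $z$ over $\{0,\dots,F-1\}$, put $\xi_r=(r,1,0)$ and

$$
U_j=\{(0,0,z)\}\ \cup\ \{(r,1,z):z<g(r,j)\}\ \cup\ \{(r,3,z):z\ge g(r,j)\}.
$$

Each $U_j$ has the same size $m_0=F(\rho+1)<m/2$. Among the middle coordinates $0,1,3$, the only step of $+1$ modulo 5 is from $0$ to $1$. Therefore

$$
\#\{y: y\in U_j,\ y+\xi_r\in U_j\}=g(r,j). \tag{3}
$$

**The graph.** Start with the Cartesian product of the cycle $\mathbb Z_N$ and the complete graph on $\Gamma\cup\{*\}$. Its node $(i,x)$ lies in *column* $i$ and has *footprint* $\{x\}$. It is a rail if $x\in\Gamma$ and a hub if $x=*$. To each column $i$ add, for every $x\in\Gamma$,

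- a probe with footprint $\{*,\,x,\,x+\xi_{\pi(i)}\}$;
- a screen with footprint $\Gamma\setminus(x+U_i)$.

Join each added node to the nodes $(i,y)$ with $y$ in its footprint. The resulting graph $G[f]$ has $N(3m+1)$ nodes, of which $2Nm$ are probes or screens. Its maximum degree is at most $3m+2$.

**Distances.** The neighbors of an added node form a clique, so it is never interior to a shortest path. In the product, $(i,x)$ and $(j,y)$ are at distance $\delta(i,j)+\mathbf 1[x\ne y]$. Let $o_v$ be $1$ for probes and screens and $0$ otherwise. Minimizing over footprints gives, for distinct nodes $v,u$ in columns $i,j$,

$$
d(v,u)=\delta(i,j)+o_v+o_u+\mathbf 1[\text{their footprints are disjoint}]. \tag{4}
$$

In particular, the diameter is at most $R+3$.

Fix $v$ in column $i$. The table counts the nodes of each type in column $j$ whose footprints are disjoint from that of $v$.

| $v$ | rails | hubs | probes | screens |
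|---|---|---|---|---|
| rail | $m-1$ | $1$ | $m-2$ | $m_0$ |
| hub | $m$ | $0$ | $0$ | $m$ |
| probe | $m-2$ | $0$ | $0$ | $f(i,j)$ |
| screen | $m_0$ | $1$ | $f(j,i)$ | $0$ |

Two probe footprints share $*$. Two screen footprints meet because each covers more than half of $\Gamma$. The probe indexed by $(i,x)$ misses the screen indexed by $(j,y)$ exactly when $x-y$ and $x-y+\xi_{\pi(i)}$ both lie in $U_j$, so (3) gives both entries involving $f$. The remaining entries follow directly from the definitions.

The table and (4) determine every hop composition, after moving $v$ itself from the formal distance $2o_v$ to distance $0$. Except for probe–screen pairs, all counts depend only on the two types, the distance and $(N,\rho,F)$. For a probe $v$ in column $i$,

$$
\sum_{u\text{ a screen}}x^{d(v,u)}=x^2\sum_{j}x^{\delta(i,j)}\big(m+(x-1)f(i,j)\big). \tag{5}
$$

For a screen in column $j$, the probes are counted by the same expression summed over $i$.

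**Encoding a word.** Take $R=L+1$ and $\rho=N=2L+3$. Set $w_{L+1}=0$, $f_0=0$ and $f_t=w_1+\dots+w_t$. Define $G_w=G[f]$ with $f(i,j)=f_{\delta(i,j)}$. There are two columns at each cyclic distance $1,\dots,R$ from a given column. Since $f_0=0$, expression (5) becomes

$$
mx^2+\sum_{t=1}^{L+1}(2m-2w_t)\,x^{t+2}+2f_L\,x^{L+4}
$$

for every probe and every screen. This proves that compositions depend on $v$ only through its type. It also proves items 1 and 3, and the count $2m-2w_t$ in item 2.

Finally, let $v$ be a probe or screen and $1\le t\le L$. The nodes of its own type in hop $t+2$ are those in the two columns at distance $t$, so there are $2m$. The rails in that hop are those meeting its footprint in the two columns at distance $t+1$, together with those missing it in the two columns at distance $t$. These total $2m$. The same count gives $2$ hubs. ∎

## B Proof of Theorem 4.5

**Part (a).** We use two published estimates.

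- Borwein, Erdélyi & Kós (1999): $\mu_K([0,1])\ge e^{-C\sqrt K}$ for $K\ge2$.
- Borwein & Erdélyi (1997, Corollary 3.2): if a polynomial $q$ has constant term $1$ and coefficients of modulus at most $1$, then $\max_{|\varphi|\le\theta}|q(e^{i\varphi})|\ge e^{-C/\theta}$ for $0<\theta\le\pi$.

The second applies to any $p\in\mathcal P_K$ divided by its lowest term. As $S_\theta$ contains both the interval and the arc, Theorem 4.3 gives (a). For the disk, Parseval's identity and the choice $p=1$ give $\mu_K=1$ for all $K$, so $\tau_K=1$.

**Small polynomials.** The next estimates are of the kind proved in those two papers. We include a pigeonhole argument for the form we need.

**Lemma B.1.** *Let $u\ge1$. The polynomials bounded by $e^u$ on a disk $|x-x_0|\le2r$ can be split into at most $e^{C_0u^2}$ classes, with $C_0$ absolute, so that two members of a class differ by at most $e^{-u}$ on $|x-x_0|\le r$.*

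*Proof.* Expand in powers of $(x-x_0)/(2r)$. By Cauchy's estimate, the coefficients have modulus at most $e^u$. Classify the first $J=\lceil3u\rceil+3$ coefficients by a grid with cells of diameter $e^{-u}/4$. This leaves $O(e^{4u})$ choices for each. Within a class, the difference on the smaller disk is at most $e^{-u}/2+4e^u2^{-J}\le e^{-u}$. ∎

**Lemma B.2.** *For every $t\ge1$ there is $p\in\mathcal P_{\lfloor t^2\rfloor}$ with $|p(re^{i\varphi})|\le Ce^{-ct}$ whenever $0\le r\le1$ and $|\varphi|\le1/t$.*

*Proof.* For bounded $t$, take $p=1$. Otherwise fix a small constant $\gamma>0$, and put $u=\gamma t$ and $D=\lfloor\gamma t^2/8\rfloor$. On $|x-1|\le4/t$, the $2^D$ polynomials of degree less than $D$ with coefficients in $\{0,1\}$ are bounded by $De^{u/2}\le e^u$. For $\gamma$ small and $t$ large, $2^D>e^{C_0u^2}$. Hence two of them have a difference $q\neq0$ with $|q|\le e^{-u}$ on $|x-1|\le2/t$.

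Let $p=x^Dq$. If $r\ge1-1/t$, then $re^{i\varphi}$ lies in that disk. Otherwise $|p(re^{i\varphi})|\le De^{-D/t}$. ∎

**Part (b).** The idea is to use blocks on which a selective scan is time-invariant. Over the letters $\pm1$, define

$$
Z=(+,-)^\omega,\quad X=Z(+,-),\quad Y=Z(-,+),\quad P_0=XYYX,\quad P_1=YXXY.
$$

Both blocks $P_0,P_1$ have length $\kappa=8(\omega+1)$. For $z\in\{0,1\}^{D+1}$ let

$$
w(z)=(+)\,P_{z_0}P_{z_1}\cdots P_{z_D}\,Z.
$$

Its partial sums lie in $[0,2]$, its total is $1$, and its length satisfies $L+4\le\kappa(D+2)$. Suppose $\kappa(D+2)\le K$, and apply Theorem 4.1 with $F=2$.

Give these graphs uniform states and fix a channel. Its values at rails and hubs do not depend on $z$. Consider a probe or screen. Windows starting before the first block or after the last one do not depend on $z$. Every $X$ or $Y$ in a block is followed by $Z$, so the windows starting inside it depend only on whether it is $X$ or $Y$. Let $\alpha_X,\alpha_Y$ be the corresponding products of gates. Both blocks then have the same gate product

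$$
\alpha=(\alpha_X\alpha_Y)^2.
$$

Squaring removes the signs, so $\alpha=re^{i\varphi}$ with $0\le r\le1$ and $|\varphi|\le\kappa\theta$.

Let $\beta_0,\beta_1$ be the sums (2) taken over one block $P_0$ or $P_1$. Their moduli are at most $\kappa$. The channel's value is

$$
s_{\rm pre}+\alpha_{\rm pre}\Big(\sum_{i=0}^D\alpha^i\beta_{z_i}+\alpha^{D+1}s_{\rm post}\Big),
$$

where $s_{\rm pre},s_{\rm post},\alpha_{\rm pre}$ do not depend on $z$ and $|\alpha_{\rm pre}|\le1$. The values for $z$ and $z'$ therefore differ by at most

$$
2\kappa\,|p(\alpha)|,\qquad\text{where } p(x)=\sum_i(z_i-z'_i)x^i. \tag{6}
$$

Take $t=T/\kappa\ge1$ and $D=\lfloor t^2\rfloor$, and choose $z,z'$ so that $p$ is the polynomial of Lemma B.2. Then $\kappa\theta\le1/t$ and $\kappa(D+2)\le3T^2/\kappa\le K$. The graphs have $O(L^2)=O(T^4)$ nodes, and Lemma 4.2 finishes the proof. ∎

**Many graphs collide.** Let $\theta=0$, $D=\lfloor K/\kappa\rfloor-2$ and $0<\varepsilon\le1$. Subdividing dyadically towards $1$, cover $[0,1]$ by $O(\log K)$ disks whose doubles lie in $|x|\le1+2/K$. There the polynomials $\sum_i z_ix^i$ are $O(K)$. Apply Lemma B.1 on each disk with $u=O(\log(K/\varepsilon))$. By (6) and Lemma 4.2, the $2^{D+1}$ graphs fall into $\exp(O(\log K\,\log^2(K/\varepsilon)))$ classes, within which no real selective network separates any pair with tolerance $\varepsilon$. By Theorem 4.3(a), one complex layer separates all of them with tolerance $1/2$.

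## C Additional Results

**Proof of Proposition 5.1.** Use the pair from Appendix B with $\theta=0$ and $\omega=1$, and let $n=O(K^2)$ be its number of nodes.

For the complex layer take $b(M)=|M|$ and $\psi(h,s)=s$. By Theorem 4.1, the mean outputs differ by at least $|\sum_t(w_t-w_t')\lambda^t|$. By Parseval's identity this is at least $2$ for some $|\lambda|=1$. So even the real or the imaginary part alone gives a gap of $1$.

For a real network, exact states are constant on each type within each graph. Suppose they have norm at most $H\ge1$, and that corresponding states differ by at most $\Delta$. All values of $b$ then have norm at most $3nB^2H$. Hence the new states have norm at most $QH$, where $Q=4(K+1)nB^3$.

Changing the states while keeping the graph changes $s$ by at most $nB^2\Delta$. Changing the graph while keeping the states changes it by at most $3nB^2H\eta$, where $\eta=Ce^{-c\sqrt K}$ by (6). The new difference is thus at most $Q(\Delta+\eta H)$. By induction it is at most $\ell\eta Q^\ell$ after $\ell$ layers. A gap of $1$ forces $\ell\log(BK)=\Omega(\sqrt K)$. ∎

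**Proof of Proposition 5.2.** Let $D=K-3$. Evaluation on $\Lambda$ maps the $2^{D+1}$ polynomials of degree at most $D$ with coefficients in $\{0,1\}$ into $[-K,K]^{2r}$. Divide each side into $\lfloor2^{D/(2r)}\rfloor$ equal intervals. Two polynomials share a cell, so $\mu_D(\Lambda)\le6K\,2^{-D/(2r)}$.

Conversely, let $\Lambda$ be the set of $r$-th roots of $1/3$, and let $p_jx^j$ be the lowest term of $p\in\mathcal P_K$. The average of $\lambda^{-j}p(\lambda)$ over $\Lambda$ is $\sum_{i\ge0}p_{j+ir}3^{-i}$, which has modulus at least $1/2$. Thus $\mu_K(\Lambda)\ge\frac123^{-K/r}$. Theorem 4.3 gives both bounds on $\tau_K$.

For the last claim, let $\lambda$ be uniform on the unit circle and $p\in\mathcal P_K$. Jensen's formula gives $\mathbb E\log|p(\lambda)|\ge0$. Since $|p|\le K+1$, we have $|p(\lambda)|>1/2$ with probability at least $1/\log_2(2K+2)$.

Give each multiset $A$ an independent random sign $b(A)$. The values on two distinct hop sequences differ by $\sum_Ab(A)p_A(\lambda)$, where some $p_A$ lies in $\mathcal P_K$. Whatever the other signs are, one choice of that $b(A)$ makes the modulus at least $|p_A(\lambda)|$. Each channel therefore separates the two sequences by more than $1/2$ with probability $\Omega(1/\log K)$. The test stabilizes within $n$ rounds, so at most $n^3$ pairs need separating. A union bound completes the proof. ∎

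**Proof of Proposition 5.3.** Let $N=4D+1$. Regard the coefficients $p_0,\dots,p_D$ as a function on $\mathbb Z_N$ that is zero elsewhere. Put

$$
f(i,j)=H^2+p_{-i}\,p_j,\qquad f'(i,j)=H^2.
$$

Build $G[f]$ and $G[f']$ as in Appendix A, with $\rho=2H+1$ and $F=2H^2$. They have the stated size and degree, and diameter at most $2D+3\le K$.

For $0\le i,j\le D$ we have $\delta(-i,j)=i+j$. So at a probe in column $-i$, or a screen in column $i$, the expressions (5) for the two graphs differ by

$$
p_i\,x^{i+2}(x-1)\,p(x).
$$

All other counts agree, and in $G[f']$ they depend only on the types. Under uniform states, each additive channel value in $G[f]$ is therefore within $2H\sup_\Lambda|p|$ of the common value for its type in $G[f']$. Lemma 4.2 applies.

Summing over all nodes, the generating functions of pairwise distances differ by $2m\,x^2(x-1)p(x)^2\ne0$. Hence one round of the test distinguishes the graphs. ∎
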